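# Hidden Markov Model Multiarm Bandits With a Fixed Number of States: Approximating the Gittins Index in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy and Evans represented a near-optimal Gittins index of a hidden Markov model (HMM) by a finite set of vectors. Their value iteration, like later methods for general HMMs, has a cost at least proportional to the effective horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor. We show that for a fixed number $n$ of hidden states, the dependence on $H$ can be made polylogarithmic. For rewards normalized to an interval of length one, the index is approximated within $\epsilon$, at every information state, by a maximum of $O_n((\epsilon^{-1/2}\log 2H)^{n-1})$ ratios of linear functions. A deterministic algorithm finds these ratios in time $(n\epsilon^{-1}\log 2H)^{O(n)}$ times a fixed polynomial in the input length. No mixing, observability or monotonicity assumption is needed. The algorithm also yields a near-optimal beam schedule. For $n\ge5$, the exponent $n-1$ cannot be reduced below $n-4$. If $n$ is part of the input and $\beta$ is given in binary, approximation within any fixed $\epsilon<1/2$ is NP-hard.**

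***Index Terms*—Beam scheduling, computational complexity, Gittins index, hidden Markov models, moment matching.**

## I. Introduction and Problem Formulation

SUPPOSE that a radar with one steerable beam is responsible for $P$ targets. Each target is described by a finite-state Markov chain, and a look at a target returns a noisy measurement of its state. In the bandit model of Krishnamurthy and Evans [10], the best target to look at is found by comparing Gittins indices, which are computed off-line. When looks are frequent and the mission is long, the discount factor is very close to one. This raises the question studied here: *Must the off-line computation grow in proportion to the number of looks over which the scheduler plans?*

We show that it need not. For a fixed number of states per target, a polynomial in the logarithm of that number suffices.

### A. HMM Multiarm Bandit Problem

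A target has $n\ge2$ states, $M$ observation symbols, a transition matrix $A$, a symbol probability matrix $B$ and a reward vector $r$. These may differ between targets, and we add a superscript $(p)$ when necessary.

If the beam is on a target in state $s_t$ at time $t$, the reward $\beta^t r(s_t)$ is earned, where $0<\beta<1$. The state then moves according to $A$, and the new state emits a symbol $y_{t+1}$ according to $B$. The targets are independent, and the unobserved ones are frozen. The aim is to maximize the expected total reward.

We assume throughout that $r\in[1,2]^n$. The cost minimization problem of [10] takes this form after one decreasing affine transformation of all costs. We write

$$H=\frac1{1-\beta}.$$

A prime denotes transpose, $\|\cdot\|$ is the $\ell_1$ norm, and $\circ$ is the entrywise product. Vector inequalities are entrywise, and $\log$ has base two.

### B. Information State and Gittins Index

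The information state $x_t$ of a target is the conditional distribution of its state given its observations. It belongs to $\mathcal X=\{x\ge0:\|x\|=1\}$. Let $B(m)$ be the diagonal matrix formed from column $m$ of $B$. For a symbol $m$ and a word $w=m_1\cdots m_t$, put

$$T_m=\beta B(m)A',\qquad T_w=T_{m_t}\cdots T_{m_1}.$$

If $x_0=x$ and $w$ is observed, then $x_t=T_wx/\|T_wx\|$. Moreover, $\|T_wx\|$ equals $\beta^t$ times the probability of $w$.

A *rule* is a stopping time $\tau\ge1$ of the observations of one target, possibly infinite. Define vectors $a_\tau,b_\tau\in\mathbb R^n$ by

$$a_\tau'x=\mathbf E_x\sum_{t<\tau}\beta^tr(s_t),\qquad b_\tau'x=\mathbf E_x\sum_{t<\tau}\beta^t .$$

We call $a_\tau'x/b_\tau'x$ the *rate* of $\tau$ at $x$. The Gittins index is

$$\gamma(x)=\sup_\tau\frac{a_\tau'x}{b_\tau'x}\in[1,2].\tag{1}$$

It is optimal always to observe a target with the largest index [5], [22]. The index (1) is a reward per look. An error $\epsilon$ in it corresponds to an error $\epsilon H$ in the total discounted units of [10].

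### C. Earlier Work

Theorem 2 of [10] expresses a near-optimal index as a minimum of finitely many functions $\lambda'(x\otimes x)$; see also the correction [11]. Krishnamurthy and Wahlberg [12] use value iteration on a retirement problem, which leads to ratios of linear functions, and they also apply the grid approximation of Lovejoy [15].

These methods need at least order $H$ iterations in the worst case. The general bound on the number of vectors in exact value iteration is doubly exponential in the number of iterations [8]. The error bounds for grid and point-based methods [15], [18] call for a mesh that shrinks polynomially with $H$, and hence for $H^{\Omega(n)}$ points. The recent index algorithm of Liu and Jia [14] for restless projects also searches over a horizon of order at least $H$. The simulation method of Chen and Goldberg [1] for optimal stopping avoids exponential dependence on $n$, but at fixed accuracy its cost is polynomial in the horizon. We know of no earlier method for general HMMs with a guaranteed cost sublinear in $H$, even for fixed $n$.

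Several of our tools are borrowed.

- Reducing a measure by matching moments within small cells is the recombination method of Litterer and Lyons [13].
- The action of positive matrices on holomorphic functions has been used for Lyapunov exponents [19], [20] and HMM entropy rates [7].
- Likelihoods are compressed in [3] and [4] to approximate total variation distances, at a cost polynomial in the sequence length.
- Multiplicative grids are standard in multiobjective approximation [17], and our pruning bound adapts Dudley's argument for convex bodies [2].

### D. Summary of Main Results

1) In Section II, we prove Theorem 1, which strengthens [10, Theorem 2]. It gives a uniform $\epsilon$-approximation of $\gamma$ by $O_n((\epsilon^{-1/2}\log2H)^{n-1})$ pairs of $n$-vectors, whatever the alphabet size. For fixed $n$, they are computed in time polynomial in $1/\epsilon$ and the binary length of the input, including that of $\beta$.

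2) In Section III, we use the same computation to construct a schedule whose reward is within $3\epsilon H$ of the optimum. The optimum lies between $H$ and $2H$.

3) In Section IV, we give two worst-case examples. For $n\ge5$, small $\epsilon$ and sufficiently large $H$, at least $\Omega_n((\epsilon^{-1/2}\log H)^{n-4})$ pairs can be necessary. For variable $n$ and binary $\beta$, approximating even one index value within a fixed $\epsilon<1/2$ is NP-hard.

## II. Finite-Dimensional Solution for the Gittins Index

This section concerns one target with rational data. Until Section II-F, $\epsilon\in(0,1/10]$ is a rational working tolerance.

### A. Solution Methodology

The construction has four steps.

1) Permit stopping only at geometrically spaced *epochs*, of which there are logarithmically many (Section II-B).

2) Replace the filter between consecutive epochs by a short list of positive matrices, using repeated squaring (Section II-C). Errors can double at each squaring, so each compression must be extremely accurate. We obtain this accuracy for holomorphic test functions and transfer it to value functions by smoothing.

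3) Run a point-based backward recursion over the epochs (Section II-D).

4) Prune the resulting set of vectors (Section II-E).

### B. Restriction to Geometrically Spaced Epochs

Let $N=\lceil H\rceil\lceil\log(2H/\epsilon)\rceil$, so that $2H\beta^N\le\epsilon$. Put $t_0=0$. While $t_j<N$, let $D_j$ be the largest of $1,2,4,\ldots$ not exceeding

$$\min\{\max(1,\epsilon t_j),\,N-t_j\},$$

and put $t_{j+1}=t_j+D_j$. Define $J$ by $t_J=N$. An *epoch rule* takes values in $\{t_1,\ldots,t_J\}$. Let $\gamma^E(x)$ be the largest rate of an epoch rule at $x$.

*Lemma 1:* We have $J=O(\epsilon^{-1}\log N)$ and $\gamma-3\epsilon\le\gamma^E\le\gamma$ on $\mathcal X$.

*Proof:* We have $t_1=1$. Each later step either multiplies $t_j$ by at least $1+\epsilon/2$ or at least halves $N-t_j$. This bounds $J$.

Replacing $\tau$ by $\min(\tau,N)$ reduces the numerator of its rate by at most $\epsilon$. The denominator does not increase and remains at least one. The rate therefore falls by at most $\epsilon$.

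Now let $\tau\le N$, and let $\bar\tau$ be the first epoch not before $\tau$. If $t_j<\tau<t_{j+1}$, then $2\le D_j\le\epsilon t_j$. Thus $\bar\tau-\tau\le\epsilon\tau$ in every case, and

$$\sum_{\tau\le t<\bar\tau}\beta^t\le\epsilon\tau\beta^\tau\le\epsilon\sum_{t<\tau}\beta^t .$$

Passing to $\bar\tau$ multiplies the denominator by at most $1+\epsilon$ and does not reduce the numerator. Since rates are at most two, the further loss is at most $2\epsilon$. □

Set

$$\delta=\frac{\epsilon}{10J},\qquad\omega=1+\delta,\qquad\eta=\frac{\epsilon}{2J},\qquad K=9H,$$

and let $I$ be the largest integer with $\omega^I\le4$. The discounted reward and duration of stage $j$ are described by

$$\bar a_j=\sum_{t<D_j}\beta^tA^tr,\qquad\bar b_j=\sum_{t<D_j}\beta^t\mathbf 1 .$$

For a function $G(x,i)$ of $x\ge0$ and an integer $i$, define

$$(\mathcal B_jG)(x,i)=(\omega^i\bar a_j-\omega^{-i}\bar b_j)'x+\sum_{|w|=D_j}G(T_wx,i).$$

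Write $G^+=\max(G,0)$. Put $C_J=0$ and $C_j=\mathcal B_jC_{j+1}^+$. Backward induction gives

$$C_0(x,i)=\max_{\text{epoch rules }\tau}(\omega^ia_\tau-\omega^{-i}b_\tau)'x.\tag{2}$$

Thus $i$ represents a charge $\lambda_i=\omega^{-2i}$ per look.

A *pair set* $\Lambda$ is a nonempty finite subset of $[0,K]^n\times[0,K]^n$. Its value function is

$$F_\Lambda(x,i)=\max_{(a,b)\in\Lambda}(\omega^ia-\omega^{-i}b)'x,\qquad x\ge0.$$

This function is positively homogeneous in $x$ and nondecreasing in $i$. For $|i|\le I$, it is $4K$-Lipschitz in $x$. Since $a,b\ge0$,

$$\omega^{-1}x\le y\le\omega x\quad\Longrightarrow\quad F_\Lambda(y,i)\le F_\Lambda(x,i+1).\tag{3}$$

By (3), a small relative error in the information state can be absorbed in a small change of the charge, regardless of $H$.

### C. Compression of the HMM Filter

A *block* is a finite list $\mathcal T$ of nonnegative $n\times n$ matrices with $\sum_{T\in\mathcal T}\mathbf 1'T\le\mathbf 1'$. It is *positive* if all its entries are positive. Every block satisfies

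$$\sum_{T\in\mathcal T}\|Tz\|\le\|z\|,\qquad z\in\mathbb C^n.\tag{4}$$

A block acts on functions by $(\mathcal T\phi)(x)=\sum_{T\in\mathcal T}\phi(Tx)$. The square of this operator is given by the block of all ordered pairwise products. Let $\mathcal P=(T_1,\ldots,T_M)$, so that $\mathcal P^D$ consists of the $T_w$ with $|w|=D$.

Let $\Omega=\{z\in\mathbb C^n:\operatorname{Re}z_k>0\text{ for all }k\}$. Let $\mathcal A$ be the class of real functions $\phi$ on $\{x\ge0\}$ such that

i) $\phi$ is positively homogeneous of degree one and $1$-Lipschitz;

ii) its restriction to $\{x>0\}$ extends holomorphically to $\Omega$, with $|\phi(z)|\le\|z\|$.

By (4), every block preserves i). Positive matrices map $\Omega$ into itself, so positive blocks map $\mathcal A$ into itself. Define

$$\operatorname{dist}(\mathcal T,\mathcal Q)=\sup_{\phi\in\mathcal A,\ x\in\mathcal X}|\mathcal T\phi(x)-\mathcal Q\phi(x)|.$$

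If $\mathcal Q$ is positive, then (4) and the identity $\mathcal T^2-\mathcal Q^2=\mathcal T(\mathcal T-\mathcal Q)+(\mathcal T-\mathcal Q)\mathcal Q$ give

$$\operatorname{dist}(\mathcal T^2,\mathcal Q^2)\le2\operatorname{dist}(\mathcal T,\mathcal Q).\tag{5}$$

*Lemma 2:* Let $0<\xi<1$ be a power of two. One can compute positive blocks $\mathcal Q_D$, for all $D=1,2,4,\ldots$ up to $N$, such that

$$\operatorname{dist}(\mathcal P^D,\mathcal Q_D)\le\xi.$$

Each has at most $S=\max\{M,(3L)^{4n}\}$ matrices, whose entries are multiples of $2^{-L}$, where $L=O(n\log n+\log(MN/\xi))$. The number of bit operations is polynomial in $S$ and the input length.

*Proof:* Choose the least integer $L\ge n$ for which $\rho=2^{-L}$ satisfies $6nNS\rho\le\xi$. It has the stated order. We use two operations.

*Rounding.* In a block with at most $S$ matrices, replace each entry $t$ by

$$\rho\bigl(1+\lfloor(1-nS\rho)t/\rho\rfloor\bigr).$$

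The column sums, added over the block, are at most $(1-nS\rho)+nS\rho=1$. The result is therefore a block with entries in $[\rho,1]$. If $\tilde T$ replaces $T$, then $\sum_T\|(\tilde T-T)x\|\le2nS\rho$ on $\mathcal X$. By i), the two blocks are at distance at most $2nS\rho$.

*Reduction.* Let $\mathcal T$ be the square of a rounded block. It has at most $S^2$ matrices, with entries in $[\rho^2,1]$. For a positive vector $y$, let $\langle y\rangle$ be obtained by rounding each entry up to an integer power of two. For $y\in[\rho,1]^n$, the vector $g=\langle y\rangle$ has at most $(2L)^n$ possible values. The entries of $Tg$ lie in $[\rho^3,n]$, so $v=\langle Tg\rangle$ has at most $(4L)^n$ possible values.

We seek weights $\theta_T\ge0$ such that $\sum_T\theta_TT=\sum_TT$ and

$$\sum_{T:\langle Tg\rangle=v}\theta_T(Tz)^\nu=\sum_{T:\langle Tg\rangle=v}(Tz)^\nu\tag{6}$$

as polynomials in $z$. Here $g$ and $v$ range over their possible values, and $\nu$ ranges over the multi-indices of total degree less than $3L$. Comparing coefficients gives at most

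$$n^2+(2L)^n(4L)^n(3L)^{2n}\le S$$

linear equations, with coefficients of $O(L^2)$ bits. The choice $\theta\equiv1$ is feasible. A basic feasible solution has at most $S$ nonzero weights and can be found in polynomial time by linear programming [21]. The corresponding matrices $\theta_TT$ form a block $\tilde{\mathcal T}$.

To bound the error, fix $\phi\in\mathcal A$ and $x\in\mathcal X$. Put $y_k=\max(x_k,\rho)$ and $g=\langle y\rangle$. If $\langle Tg\rangle=v$, then $v/4<Ty\le v$. Hence $Ty=v\circ(\mathbf 1+\zeta)$ with all $|\zeta_k|<3/4$. The function

$$t\mapsto\phi\bigl(v\circ(\mathbf 1+t\zeta)\bigr)$$

is holomorphic for $|t|<4/3$, and it is bounded there by $2\|v\|\le8\|Ty\|$. Let $p_v$ be the Taylor polynomial of $\phi$ at $v$ of total degree $3L-1$. Cauchy's estimates give

$$|\phi(Ty)-p_v(Ty)|\le32(3/4)^{3L}\|Ty\|\le32\rho\|Ty\|.$$

By homogeneity, $\tilde{\mathcal T}\phi(y)=\sum_T\theta_T\phi(Ty)$. By (6), the polynomial terms cancel in $\mathcal T\phi(y)-\tilde{\mathcal T}\phi(y)$. The remainders total at most $64\rho\|y\|\le128\rho$. Returning from $y$ to $x$ costs at most $2n\rho$. Thus

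$$\operatorname{dist}(\mathcal T,\tilde{\mathcal T})\le(128+2n)\rho\le nS\rho.$$

Now obtain $\mathcal Q_1$ by rounding $\mathcal P$, and obtain $\mathcal Q_{2D}$ by reducing and then rounding $\mathcal Q_D^2$. By (5), the errors $e_D=\operatorname{dist}(\mathcal P^D,\mathcal Q_D)$ satisfy $e_1\le2nS\rho$ and $e_{2D}\le2e_D+3nS\rho$. Hence $e_D\le3(2D-1)nS\rho\le\xi$. □

Value functions have corners and need not belong to $\mathcal A$. The next lemma deals with this. Define $\sigma\in(0,1)$ by

$$\sigma^{-2}=16\delta^{-2}\ln(96nK/\eta).$$

From now on, $\xi$ is a power of two with

$$\xi\le\min\Bigl\{\frac{\eta e^{-2n/\sigma^2}}{24K},\frac1{NJ}\Bigr\},\qquad\log(1/\xi)=O\bigl(n\sigma^{-2}+\log(NJ)\bigr).\tag{7}$$

*Lemma 3:* Let $\mathcal T,\mathcal Q$ be blocks at distance at most $\xi$, and let $F=F_\Lambda$ for a pair set $\Lambda$. For $|i|<I$ and $x\ge0$,

$$\sum_{T\in\mathcal T}F(Tx,i-1)\le\sum_{T\in\mathcal Q}F(Tx,i+1)+\eta\|x\|.$$

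*Proof:* Let $Z$ be a standard Gaussian vector, and put $\psi(x)=\mathbf E\,F(x\circ e^{\sigma Z},i)$. This function is homogeneous, with Lipschitz constant at most $4Ke^{\sigma^2/2}\le8K$. Its holomorphic extension to $\Omega$ is

$$\psi(z)=(2\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}F(e^u,i)\exp\Bigl(-\sum_k\frac{(u_k-\ln z_k)^2}{2\sigma^2}\Bigr)du .$$

Since $|\operatorname{Im}\ln z_k|<\pi/2$, taking absolute values gives $|\psi(z)|\le8Ke^{2n/\sigma^2}\|z\|$. Therefore $\psi/(8Ke^{2n/\sigma^2})\in\mathcal A$, and (7) yields

$$|\mathcal T\psi(x)-\mathcal Q\psi(x)|\le\eta\|x\|/3.\tag{8}$$

Let $E$ be the event that $|\sigma Z_k|\le\ln\omega$ for all $k$. On $E$, (3) places $F(x\circ e^{\sigma Z},i)$ between $F(x,i-1)$ and $F(x,i+1)$. Off $E$, it differs from either by at most $4K(\|x\circ e^{\sigma Z}\|+\|x\|)$. Since $\ln\omega\ge\delta/2$,

$$\Pr(E^c)\le2ne^{-\delta^2/(8\sigma^2)}\le\Bigl(\frac{\eta}{48K}\Bigr)^2 .$$

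By the Cauchy–Schwarz inequality, the contribution of $E^c$ is at most $4K(e^{\sigma^2}+1)\Pr(E^c)^{1/2}\|x\|\le\eta\|x\|/3$. Hence

$$F(x,i-1)-\eta\|x\|/3\le\psi(x)\le F(x,i+1)+\eta\|x\|/3 .$$

Apply $\mathcal T$ to the first inequality and $\mathcal Q$ to the second, and use (4) and (8). □

### D. Backward Recursion Over the Epochs

First compute dyadic vectors satisfying

$$\bar a_j\le\hat a_j\le\omega\bar a_j,\qquad\bar b_j\le\hat b_j\le\omega\bar b_j .$$

Repeated squaring of $\beta A$ with $O(\log(nN/\delta))$ bits suffices. Indeed, truncation errors are amplified by at most a polynomial in $nN$, and all entries of $\bar a_j$ and $\bar b_j$ are at least one.

Put $\rho_0=\eta/(8nK)$. Let $\mathcal G$ consist of the vectors whose entries are integer powers of $\omega$ in $[\rho_0,1]$. Start with $\Lambda_J=\{(0,0)\}$. For $j=J-1,\ldots,0$, let $\Lambda_j^*$ be the set of all pairs

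$$\Bigl(\hat a_j+\sum_{T\in\mathcal Q_{D_j}}T'a_T,\ \ \hat b_j+\sum_{T\in\mathcal Q_{D_j}}T'b_T\Bigr),\qquad(a_T,b_T)\in\Lambda_{j+1}\cup\{(0,0)\}.\tag{9}$$

For each $g\in\mathcal G$ and $|i|\le I$, keep one pair that maximizes $(\omega^ia-\omega^{-i}b)'g$. The pairs kept form $\Lambda_j$. The maximization separates over $T$, so $\Lambda_j^*$ is never enumerated.

Every pair in (9) satisfies

$$\mathbf 1\le b\le3H\mathbf 1,\qquad b/\omega\le a\le2\omega b.\tag{10}$$

The lower bound on $b$ is immediate. The second relation holds for $(\hat a_j,\hat b_j)$ and is preserved by (9). For the upper bound on $b$, apply Lemma 2 to $\phi(x)=\mathbf 1'x$. The total column sums of $\mathcal Q_D$ are then at most $\min(1,\beta^D+\xi)$. The product of these bounds over stages $j,\ldots,l-1$ is at most $\beta^{t_l-t_j}+J\xi$. Unrolling (9) bounds each entry of $b$ by $\omega(H+NJ\xi)\le3H$.

In particular, all these sets are pair sets. Write $F_j=F_{\Lambda_j}$.

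*Lemma 4:* For $j<J$, $|i|\le I-4$ and $x\ge0$,

$$(\mathcal B_jF_{j+1}^+)(x,i-4)-2\eta\|x\|\le F_j(x,i)\le(\mathcal B_jF_{j+1}^+)(x,i+4)+2\eta\|x\|.$$

*Proof:* By homogeneity, assume $x\in\mathcal X$. The value function of $\Lambda_j^*$ is

$$F_*(x,i)=(\omega^i\hat a_j-\omega^{-i}\hat b_j)'x+\sum_{T\in\mathcal Q_{D_j}}F_{j+1}^+(Tx,i).$$

Apply Lemma 3 in both directions, with the pair set $\Lambda_{j+1}\cup\{(0,0)\}$. For $|i|\le I-2$, we obtain

$$(\mathcal B_jF_{j+1}^+)(x,i-2)-\eta\le F_*(x,i)\le(\mathcal B_jF_{j+1}^+)(x,i+2)+\eta.\tag{11}$$

The upper bound of the lemma follows from $F_j\le F_*$ and monotonicity in $i$.

For the lower bound, put $y_k=\max(x_k,\rho_0)$, and choose $g\in\mathcal G$ with $y\le g\le\omega y$. By (3),

$$F_*(y,i-2)\le F_*(g,i-1)=F_j(g,i-1)\le F_j(y,i).$$

Replacing $y$ by $x$ changes each end by at most $4Kn\rho_0=\eta/2$. Thus $F_j(x,i)\ge F_*(x,i-2)-\eta$, and (11) completes the proof. □

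### E. Pruning

For a set $\Lambda$ of pairs with $b>0$, write

$$\gamma_\Lambda(x)=\max_{(a,b)\in\Lambda}\frac{a'x}{b'x}.$$

*Lemma 5:* One can select $\Lambda\subseteq\Lambda_0$ such that $\gamma_\Lambda\ge\gamma_{\Lambda_0}-2\epsilon$ on $\mathcal X$ and

$$|\Lambda|\le(Cn^3\epsilon^{-1/2}\log2H)^{n-1},$$

where $C$ is an absolute constant. The selection requires only the values of the ratios at $(n\epsilon^{-1}\log2H)^{O(n)}$ rational points.

*Proof:* Ratios are invariant under scaling of $x$. It therefore suffices to treat separately the $n$ faces $\{x\in[0,1]^n:x_l=1\}$. Put $h=3H$, and use the coordinates

$$u_k=\ln(x_k+1/h),\qquad k\ne l.$$

They range over a cube of side $\ln(1+h)$.

Let $p=a'x$, $q=b'x\ge1$ and $f=p/q\in[0,3]$. Dots denote derivatives in $u$ along a direction with entries in $[-1,1]$. By (10),

$$|\dot q|,|\ddot q|\le\sum_{k\ne l}b_k(x_k+1/h)\le nq,\qquad|\dot p|,|\ddot p|\le3nq .$$

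From $q\dot f=\dot p-f\dot q$ and $q\ddot f=\ddot p-f\ddot q-2\dot f\dot q$, we get

$$|\dot f|\le6n,\qquad|\ddot f|\le18n^2.\tag{12}$$

Take as test points those with coordinates of the form

$$x_k=\min\Bigl\{1,\frac{(1+\epsilon/(12n))^s-1}{h}\Bigr\},\qquad s=0,1,\ldots$$

Scan them in any order. If no pair selected so far is within $\epsilon$ of $\gamma_{\Lambda_0}$ at the current point, select a best pair there. By (12), every point of the face has a test point at which all ratios differ by at most $\epsilon/2$. The final error is thus at most $2\epsilon$.

To count the selections, let $f_u$ be the ratio selected at $u$, and put

$$\Phi(u)=\nabla f_u(u)+(18n^2+1)u.$$

Suppose that a selection at $v$ follows one at $u$, and let $\Delta=v-u$. The function $f_v-f_u$ exceeds $\epsilon$ at $v$ and is nonpositive at $u$. Taylor's formula and (12) give

$$\begin{aligned}\epsilon&<(\nabla f_v(v)-\nabla f_u(u))'\Delta+18n^2\|\Delta\|_2^2\\&=(\Phi(v)-\Phi(u))'\Delta-\|\Delta\|_2^2\le\tfrac14\|\Phi(v)-\Phi(u)\|_2^2 .\end{aligned}$$

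The points $\Phi(u)$ lie in a cube of side $O(n^2\log2H)$ in $\mathbb R^{n-1}$. A subcube of side $2\sqrt{\epsilon/n}$ contains at most one of them. Counting subcubes and summing over the faces proves the bound. □

### F. Finite-Dimensional Characterization and Its Complexity

We can now state the main result.

*Theorem 1:* Let $A$, $B$, $r\in[1,2]^n$, $\beta\in(0,1)$ and $\epsilon\in(0,1)$ be rational, with total binary length $\ell$. A deterministic algorithm using

$$\ell^{O(1)}\bigl(n\epsilon^{-1}\log2H\bigr)^{O(n)}\tag{13}$$

bit operations produces a set $\Lambda$ of pairs of positive $n$-vectors, together with auxiliary tables, for which the following statements hold. All implied constants are absolute.

1) For every $x\in\mathcal X$,

$$\Bigl|\gamma(x)-\max_{(a,b)\in\Lambda}\frac{a'x}{b'x}\Bigr|\le\epsilon.\tag{14}$$

2) The number of pairs is at most $(Cn^3\epsilon^{-1/2}\log2H)^{n-1}$, for an absolute constant $C$.

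3) For every $x\in\mathcal X$, the tables specify a bounded rule $\tau_x$, given by (16) below, whose rate at $x$ is at least $\gamma(x)-\epsilon$.

*Remark:* The matrices may have zero entries, and $A$ may be reducible or periodic. In particular, the theorem covers the identification model $A=I$ and the slowly moving targets of [10]. The rate in Statement 3 is that of the original HMM. The compressed blocks are used only off-line.

*Proof:* We show that the construction with working tolerance $\epsilon$ has errors at most $12\epsilon$. Running it with tolerance $\epsilon/12$ then gives the theorem.

Fix $x\in\mathcal X$ and write $\hat\gamma=\gamma_{\Lambda_0}(x)$. By (10), $1/\omega\le\hat\gamma\le2\omega$. Our parameters satisfy

$$\omega^{-8J-2}\ge e^{-\epsilon}\ge1-\epsilon.\tag{15}$$

Both integers $i$ chosen below have $\lambda_i\in[1/2,3]$. For them, $\omega^{|i|+8J}\le\sqrt3e^\epsilon<4$, so $|i|+8J\le I$. All applications of Lemma 4 are therefore within its range.

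*Lower bound.* Let $i$ be the least integer with $\lambda_i\le\gamma^E(x)-2\epsilon$. By (2), and since $b_\tau'x\ge1$, we have $C_0(x,i)\ge2\epsilon\omega^i\ge\epsilon$. Each $\mathcal B_j$ is monotone, and by (4) it does not amplify an error proportional to $\|x\|$. Applying the first inequality of Lemma 4 at all $J$ stages gives

$$F_0(x,i+4J)\ge C_0(x,i)-2J\eta\ge0.$$

Consequently, by (15) and Lemma 1,

$$\hat\gamma\ge\lambda_{i+4J}\ge(\gamma^E(x)-2\epsilon)(1-\epsilon)\ge\gamma(x)-7\epsilon.$$

*Upper bound.* Now let $i$ be the least integer with $\lambda_i\le\hat\gamma$, so that $F_0(x,i)\ge0$. Run the true filter from $x$, and define

$$\tau_x=\min\{t_j:\ j\ge1,\ F_j(x_{t_j},i+4j)\le0\}.\tag{16}$$

This is an epoch rule because $F_J=0$. At a history of length $t_j$ reached by the rule, $F_j^+(\cdot,i+4j)$ equals $F_j(\cdot,i+4j)$ if the rule continues, and equals zero otherwise.

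Unroll the second inequality of Lemma 4 along the continuing histories. The reward term of stage $j$ has level $i+4(j+1)$, which may be increased to $i+4J$. By (4), the errors total at most $2J\eta=\epsilon$. We obtain

$$0\le F_0(x,i)\le(\omega^{i+4J}a_{\tau_x}-\omega^{-i-4J}b_{\tau_x})'x+\epsilon.$$

Since $b_{\tau_x}'x\ge1$ and $\omega^{-i}\le2$,

$$\gamma(x)\ge\frac{a_{\tau_x}'x}{b_{\tau_x}'x}\ge\lambda_{i+4J}-2\epsilon\ge\hat\gamma(1-\epsilon)-2\epsilon\ge\hat\gamma-5\epsilon.$$

Thus $\gamma(x)-7\epsilon\le\hat\gamma\le\gamma(x)+5\epsilon$, and the rate of $\tau_x$ is at least $\gamma(x)-12\epsilon$. Lemma 5 gives a set $\Lambda$ of the stated size with $|\gamma_\Lambda-\gamma|\le9\epsilon$.

*Complexity.* Put $Y=n\epsilon^{-1}\log2H$. Each of $J$, $I$, $1/\delta$, $1/\eta$ and $\log(1/\xi)$ is at most $Y^{O(1)}$. Hence $L=O(\log M)+Y^{O(1)}$. Since $(\ln M)^{4n}\le(4n)!\,M$, it follows that $S\le MY^{O(n)}$.

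Also $|\mathcal G|\le Y^{O(n)}$, so $|\Lambda_j|\le(2I+1)|\mathcal G|\le Y^{O(n)}$. The entries generated by (9) are dyadic and have $O(JL)$ bits. The grid and test points have binary length polynomial in $\ell$ and $Y$. Lemma 2, the recursion (9) and Lemma 5 therefore all fit within (13). □

## III. Beam Scheduling

### A. Summary of the Scheduling Algorithm

The scheduler works in rounds. Having selected a target, it keeps the beam there until the rule (16) stops.

**Algorithm 1: Beam Scheduling**

*Off-line:* For each target $p$, compute $\Lambda^{(p)}$ and the tables of Theorem 1.

*In real time, repeat:*

1) Select a target $p$ that maximizes $\gamma_{\Lambda^{(p)}}(x^{(p)})$.
2) Let $x$ be its current information state. Observe it for $\tau_x$ steps, updating its HMM filter after each look.

Each filter update takes $O(n^2)$ arithmetic operations. The stopping test evaluates the vectors of one table, and is performed only at the epochs of the current round.

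### B. Performance Guarantee

For one target and a charge $\lambda$, let

$$W(x,\lambda)=H\lambda+\sup_{\tau\ge0}(a_\tau-\lambda b_\tau)'x,$$

where immediate stopping is now allowed. This is the optimal value when one may retire for the lump sum $H\lambda$. It is convex and nondecreasing in $\lambda$. It is constant for $\lambda\le1$, and equals $H\lambda$ for $\lambda\ge\gamma(x)$.

*Result 1 (Whittle [22]):* With $\partial_\lambda$ denoting the right derivative, the optimal reward of the $P$-target problem is

$$V=2H-H\int_0^2\prod_{q=1}^P\frac{\partial_\lambda W^{(q)}(x^{(q)},\lambda)}{H}\,d\lambda.$$

Bounds on the loss of a schedule in terms of its shortfall in rate go back to Glazebrook [6]. We include the short argument needed here.

*Theorem 2:* If all rewards lie in $[1,2]$ and Theorem 1 is applied to each target with accuracy $\epsilon$, then Algorithm 1 earns at least $V-3\epsilon H$ from every initial information state.

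*Proof:* Assume $P\ge2$, since otherwise there is no choice. At the start of a round, let $\gamma^*$ be the largest index, $p$ the selected target, $x=x^{(p)}$ and $\tau=\tau_x$. By Statements 1 and 3 of Theorem 1, the rate of $\tau$ is at least $\gamma^*-3\epsilon$.

The function

$$\Pi(\lambda)=\prod_{q\ne p}H^{-1}\partial_\lambda W^{(q)}(x^{(q)},\lambda)$$

is the distribution function of a probability measure on $[1,\gamma^*]$. It does not change during the round. Integration by parts in Result 1 gives $V=\int W^{(p)}(x,\lambda)\,d\Pi(\lambda)$. The value of performing the round and acting optimally afterward is therefore

$$V_\tau=\int\bigl(a_\tau'x+\mathbf E[\beta^\tau W^{(p)}(x_\tau,\lambda)]\bigr)\,d\Pi(\lambda).$$

Fix $\lambda\le\gamma^*$, and put $v(\upsilon)=(a_\upsilon-\lambda b_\upsilon)'x$ for a stopping time $\upsilon\ge0$. The last integrand is at least $H\lambda+v(\tau\vee\upsilon)$. Moreover,

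$$\begin{aligned}v(\upsilon)-v(\tau\vee\upsilon)&=v(\tau\wedge\upsilon)-v(\tau)\\&\le(\gamma^*-\lambda)b_\tau'x-(\gamma^*-3\epsilon-\lambda)b_\tau'x=3\epsilon\,b_\tau'x .\end{aligned}$$

Taking the supremum over $\upsilon$ and integrating gives $V-V_\tau\le3\epsilon\,b_\tau'x$.

Discount this inequality to time zero, take expectations, and sum over the rounds. Since the optimal value is bounded, the left sides telescope to the loss of Algorithm 1. The right sides sum to $3\epsilon\sum_t\beta^t=3\epsilon H$. □

## IV. Worst-Case Examples

### A. A Target With Concealed Identity

Both examples use the same construction. There are transient states $0,1,\ldots,d$ and two absorbing states, called *good* and *bad*. Thus $n=d+3$. The reward is $2$ in the good state and $1$ elsewhere.

Both absorbing states emit the symbol $*$. The remaining $M-1$ symbols are *active*. Each active symbol $m$ has multipliers $\mu_l(m)\in(0,\Theta]$, $l=0,\ldots,d$, with $\mu_0(m)=1$. Put

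$$\alpha=\frac1{2M\Theta},\qquad\kappa_l=\alpha\sum_m\mu_l(m)\le\frac12 .$$

State $l$ persists with probability $\kappa_l$, and then emits $m$ with probability $\alpha\mu_l(m)/\kappa_l$. Otherwise it is absorbed, in the good state if $l=0$ and in the bad state if $l\ge1$.

For $z=(z_0,\ldots,z_d)>0$, let $x(z)$ be the information state on the transient states proportional to $z_l/(1-\kappa_l)$. For an active word $w$, possibly empty, let $\mu_l(w)$ be the product of its multipliers, and put

$$\pi_w(z)=\frac{z_0}{\sum_{l=0}^dz_l\mu_l(w)}.$$

*Lemma 6:* If $H\ge2$, then for every active word $w$,

$$\pi_w(z)-\frac{4(8M\Theta)^{|w|}\|z\|}{z_0H}\le\gamma(x(z))-1\le\sup_{\tilde w}\pi_{\tilde w}(z).$$

*Proof:* Before the first $*$, the good state has conditional probability zero. After $w$ followed by any positive number of $*$ symbols, it has conditional probability $\pi_w(z)$. This proves the upper bound.

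For the lower bound, let $t=|w|$, and continue while the observations form a prefix of $w{*}{*}\cdots$. The word $w*$ has probability $p\ge\alpha^tz_0/(2\|z\|)$. Times $0,\ldots,t$ contribute at most $t+1$ to the discounted duration. Later times contribute $Q=p\beta^{t+1}H$. The rate minus one is therefore at least

$$\frac{\pi_w(z)Q}{t+1+Q}\ge\pi_w(z)-\frac{t+1}{Q}.$$

Now use $t+1\le2^t$ and $\beta\ge1/2$. □

### B. Number of Vectors Required

*Theorem 3:* Let $n\ge5$ and $0<\epsilon\le10^{-4}/n$. There is a rational $n$-state target with $4n-15$ symbols such that, for all sufficiently large $H$, every set $\Lambda$ of pairs with $b>0$ that satisfies (14) has

$$|\Lambda|\ge(c_n\epsilon^{-1/2}\log H)^{n-4}.$$

Here $c_n>0$ depends only on $n$.

*Remark:* The size bound of Theorem 1 is thus optimal up to three in the exponent. Any algorithm that outputs such a representation must also have an exponent of order $n$ in (13). We do not determine the exact exponent of the size.

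*Proof:* Put $d=n-3$. Choose a rational $s\in[25\sqrt{d\epsilon},26\sqrt{d\epsilon}]$, and let $\vartheta=1+s\le1.26$. The active symbols are the pairs $(k,\theta)$ with $1\le k<d$ and $\theta\in\{2,1/2,\vartheta,1/\vartheta\}$. Such a symbol has $\mu_k=\theta$, $\mu_d=1/\theta$, and all other multipliers equal to one. We may take $\Theta=2$. Every active word satisfies $\prod_{l=1}^d\mu_l(w)=1$.

Set

$$R=\Bigl\lfloor\frac{\ln H}{2d\ln(32M)}\Bigr\rfloor,\qquad U=\Bigl\lfloor\frac{\ln2}{\ln\vartheta}\Bigr\rfloor\ge\frac1{3s}.$$

Consider the $((R+1)U)^{d-1}$ vectors given by

$$z_0=d,\qquad z_k=2^{p_k}\vartheta^{q_k}\ \ (1\le k<d),\qquad z_d=\prod_{k=1}^{d-1}z_k^{-1},$$

with integers $0\le p_k\le R$ and $0\le q_k<U$.

For each of them, some word of length at most $d(R+U)$ makes $z_l\mu_l(w)=1$ for all $l\ge1$, and hence $\pi_w(z)=1/2$. Also $\|z\|/z_0\le2^{R+2}$. The error term in Lemma 6 is at most $16(16M)^{dU}/\sqrt H$. For sufficiently large $H$, therefore,

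$$\gamma(x(z))\ge3/2-\epsilon.\tag{17}$$

Two distinct vectors $z,\tilde z$ of the family differ by a factor of at least $\vartheta$ in some coordinate. For every active word, the arithmetic–geometric mean inequality gives

$$\sum_{l=1}^d(z_l+\tilde z_l)\mu_l(w)\ge d\prod_{l=1}^d(z_l+\tilde z_l)^{1/d}\ge2d\Bigl(\frac{1+\vartheta}{2\sqrt\vartheta}\Bigr)^{1/d}\ge2d\Bigl(1+\frac{s^2}{32d}\Bigr).$$

The last step uses $(1+\vartheta)^2/(4\vartheta)\ge1+s^2/8$. Since $z_0+\tilde z_0=2d$, Lemma 6 yields

$$\gamma(x(z+\tilde z))\le\frac32-\frac{s^2}{192d}<\frac32-3\epsilon.\tag{18}$$

Suppose that one pair of $\Lambda$ were maximal at both $x(z)$ and $x(\tilde z)$. By (14) and (17), its ratio would be at least $3/2-2\epsilon$ at both points, and hence on the segment joining them. That segment contains $x(z+\tilde z)$, which contradicts (14) and (18). Each vector of the family therefore needs its own pair. □

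### C. Variable Number of States

Nonapproximability results for general partially observed control problems are given in [16]. The following shows that the exponential dependence on $n$ in (13) cannot be made polynomial unless $\mathrm P=\mathrm{NP}$, even if only one index value is wanted.

*Theorem 4:* Fix $\epsilon<1/2$. Given a rational target with $r\in[1,2]^n$, a rational $x\in\mathcal X$ and $\beta$ in binary, it is NP-hard to approximate $\gamma(x)$ within $\epsilon$. Here $n$ and $M$ are part of the input.

*Proof:* We reduce from Exact Cover, which is NP-complete [9]. An instance consists of nonempty subsets of $\{1,\ldots,k\}$, and asks whether some of them cover each element exactly once.

Fix a positive integer $U$ with $2/U<1/2-\epsilon$, and put $\Theta=2kU^2$. Use one active symbol for each subset, and $d=2k$ states $(e,\pm)$, two for each element $e$. Let $\mu_{(e,\pm)}(m)=\Theta^{\pm1}$ if subset $m$ contains $e$, and let it equal one otherwise. Put $z_0=2kU$ and $z_{(e,\pm)}=\Theta^{\mp1}$.

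If a word covers $e$ exactly $n_e$ times, then

$$z_{(e,\pm)}\mu_{(e,\pm)}(w)=\Theta^{\pm(n_e-1)}.$$

An exact cover gives a word of length at most $k$ with $\pi_w(z)\ge1-1/U$. If there is no exact cover, every word makes one of these terms at least $\Theta$, so $\pi_w(z)\le1/U$.

Take $H=\lceil4U(8M\Theta)^k\|z\|/z_0\rceil$, which has polynomial binary length. By Lemma 6, $\gamma(x(z))\ge2-2/U>3/2+\epsilon$ in the first case. In the second, $\gamma(x(z))\le1+1/U<3/2-\epsilon$. An approximation within $\epsilon$ distinguishes the two. □

## V. Conclusion

For a fixed number of hidden states, the Gittins index of an arbitrary HMM has a uniform approximation whose size and construction time are polylogarithmic in the effective horizon. The same computation gives a near-optimal schedule for the bandit model, in which unobserved targets are frozen.

These are worst-case complexity results. The constant in the exponent of (13) has not been optimized, and we have not tested the algorithm numerically. The exact exponent of the representation size, which lies between $n-4$ and $n-1$ for $n\ge5$, remains open.
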